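# Sharp Limits on Targeting and Calibration for Treatment Effect Estimation with High Dimensional Gaussian Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a better first stage can do for the standard two-stage estimators of a mean potential outcome, when the ratio $\kappa$ of confounders to training observations does not vanish. We assume isotropic Gaussian confounders, a logistic propensity score and sample splitting. We allow any nuisance learner whose inverse propensity weights have bounded fourth moments.

First, we require consistency under every outcome model that is correct on average among the treated, with a propensity learner that ignores outcomes. Augmented inverse propensity weighting (AIPW) can achieve this at every $\kappa$. Targeted maximum likelihood estimation (TMLE) with a linear fluctuation along the inverse propensity can achieve it if and only if $\kappa$ is below an explicit threshold, which is always less than $(\log 2)/4$. Above the threshold, we find its minimax bias. With a logistic fluctuation, no $\kappa>0$ is small enough.

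Second, we let the outcome follow a logistic model with coefficients proportional to those of the propensity score, and require calibrated nuisance estimates. Then G-computation and inverse propensity weighting (IPW) are inconsistent at every $\kappa$, and we find their smallest possible bias. AIPW can be consistent below a positive, finite threshold, and cannot above it. In the limit of weak confounding, the threshold is the point where the best predictor explains $8/9$ of the variance of the treatment log odds.

## 1 Introduction

We study estimation of $\psi=\mathbb E[Y(1)]$ from confounders $X\in\mathbb R^d$, a treatment $W\in\{0,1\}$ that is independent of the potential outcomes given $X$, and an outcome $Y=Y(W)\in[0,1]$. This is one arm of the average treatment effect, and equals it when $Y(0)=0$. With $\sigma(t)=1/(1+e^{-t})$, we assume

$$
X\sim N(0,I_d),\qquad P(W=1\mid X)=\sigma(L),\qquad L=\eta^\top X,\qquad |\eta|=\gamma>0. \tag{1}
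$$

The nuisance parameters are fit on $n=\lfloor d/\kappa\rfloor$ observations, and $d\to\infty$ with $\kappa$ and $\gamma$ fixed.

Yadlowsky (2022) used this regime to separate estimators that classical theory treats as equivalent. Two findings of that paper motivate ours. The first is that the TMLE behaves like AIPW with its correction term multiplied by a factor that typically stays below one, and that it has the smaller variance of the two. The second is that recalibrating logistic regression by Platt scaling improves its predictions but biases the effect estimate. Both findings concern particular nuisance estimators. They leave open whether some other learner could keep the TMLE doubly robust, or deliver calibration together with consistency.

We answer these questions for all learners whose inverse propensity weights have bounded fourth moments.

In Section 3, the outcome model may be wrong in any way that averages to zero among the treated, and the propensity learner sees only $(X,W)$. The linear TMLE can be made consistent under all such errors exactly when

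$$
(2e^{\gamma^2/2}-1)(e^{s^2}-1)<1,
$$

where $s^2$ is the noise variance of the Bayes predictor of $L$, rescaled to be unbiased. When this holds, a specific shift of the propensity intercept suffices. When it fails, no learner does. The logistic TMLE cannot be made consistent under all such errors at any $\kappa>0$.

In Section 4, both generalized linear models are correct, with proportional coefficients. Calibration forces an exact bias floor on G-computation and IPW. AIPW can escape the floor if noise is added to the two nuisance estimates with opposite signs before they are calibrated. A geometric inequality limits every such device, and as $\gamma\to0$ the construction and the inequality give the same threshold.

### 1.1 Related Work

The closest work is Yadlowsky (2022), from which we take the model, the factorization of the TMLE, and the use of Stefanski's (1989) correction for inverse propensity weights. In the same regime, Jiang et al. (2025) prove a central limit theorem for cross-fit AIPW. Celentano and Wainwright (2023) show that several standard procedures built on regularized regression are inconsistent, and construct a consistent alternative. Chen, Liu and Mukherjee (2024) give moment estimators, which we borrow to estimate scalar parameters. McGrath et al. (2025) study how to tune ridge regression for a doubly robust functional. These papers analyze specified learners. We fix the second stage and optimize over the learner, using the Bayes-optimal theory of Barbier et al. (2019).

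Calibration has been recommended for causal inference by Deshpande and Kuleshov (2023) and by van der Laan, Luedtke and Carone (2024). The latter require one nuisance estimate to be consistent, which is impossible here. The former show that a fixed miscalibrated propensity model fails for some outcome function. This does not conflict with our results, since our outcome function is fixed before the training sample is drawn.

Several ideas in Section 4 have precedents. The monotonicity argument in Theorem 2 resembles that of Ogburn and VanderWeele (2013) for coarsened confounders. The constant $1/8$ behind Theorem 3 appears in the bound of Arieli et al. (2021) on the covariance of two posterior beliefs. Our construction combines decorrelation of nuisance errors (Newey and Robins, 2018), adding and subtracting noise (Leiner et al., 2025), and calibration by Gaussian smoothing (Li and Sur, 2025).

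## 2 Preliminaries

### 2.1 Estimators

Let $\mathcal D$ consist of the training sample and an independent random seed. A *learner* maps $\mathcal D$ to a propensity estimate $\hat\pi:\mathbb R^d\to(0,1]$, or to an estimate $g:\mathbb R^d\to[0,1]$ of $\mu(x)=\mathbb E[Y(1)\mid X=x]$. It may know every scalar parameter of the model, but not $\eta$. Write $h=1/\hat\pi$.

Let $\mathbb E_*$ average over a fresh observation with $\mathcal D$ and $\eta$ held fixed. Unless we declare $\eta$ to be random, statements in probability are uniform over $|\eta|=\gamma$. We impose the following on every propensity learner.

**Assumption 1.** $\mathbb E_*[h(X)^4]=O_P(1)$.

This covers estimates truncated at a fixed level, and logistic fits whose coefficient norms are bounded in probability.

Let $\mathbb P_N$ average over an independent sample of size $N\to\infty$. We consider

$$
\hat\psi_{\rm G}=\mathbb P_N g,\qquad 
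\hat\psi_{\rm IPW}=\mathbb P_N[WhY],\qquad 
\hat\psi_{\rm AIPW}=\mathbb P_N[g+Wh(Y-g)].
$$

The TMLE (van der Laan and Rubin, 2006) is $\mathbb P_N g_{\hat\epsilon}$, where $\hat\epsilon$ solves $\mathbb P_N[Wh(Y-g_\epsilon)]=0$. The *linear* TMLE uses $g_\epsilon=g+\epsilon h$, and the *logistic* TMLE uses $g_\epsilon=\sigma(\sigma^{-1}(g)+\epsilon h)$. The linear TMLE equals

$$
\hat\psi_{\rm lin}=\mathbb P_Ng+T_N\,\mathbb P_N[Wh(Y-g)],\qquad T_N=\frac{\mathbb P_Nh}{\mathbb P_N[Wh^2]}. \tag{2}
$$

### 2.2 What a learner can know

Each training observation consists of $X$ and a label with probabilities $P_y(L)$. In Section 3 the label is $W$, and the scalar parameter is $\vartheta=\gamma$. In Section 4 the label is $(W,WY)$, and $\vartheta$ also contains an outcome intercept and slope. In both cases there are finitely many labels, and each $\log P_y$ is concave with bounded first and second derivatives.

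Let $K_vf(x)=\mathbb E f(x+\sqrt vZ)$ with $Z\sim N(0,1)$, and define

$$
J(v)=\sum_y\mathbb E\frac{\{(K_vP_y)'(m)\}^2}{K_vP_y(m)},\qquad m\sim N(0,\gamma^2-v).
$$

From here on, $v$ and $q$ are determined by

$$
\frac1v=\frac1{\gamma^2}+\frac{J(v)}\kappa,\qquad q=\gamma^2-v. \tag{3}
$$

**Lemma 1.**

(a) Equation (3) has a unique solution $v\in(0,\gamma^2)$. It is continuous in $(\kappa,\vartheta)$, and increases strictly from $0$ to $\gamma^2$ as $\kappa$ runs over $(0,\infty)$. Also, $J(v)\le J(0)$.

(b) There are a rotation invariant estimator $\hat\vartheta$ and a rotation equivariant estimator $\hat\eta$, neither using $\vartheta$, with the following property. Let $\eta$ be uniform on the sphere of radius $\gamma$, and let $\eta'$ be a conditionally independent copy of $\eta$ given $\mathcal D$. Then, in probability, $\hat\vartheta\to\vartheta$ and each of $\eta^\top\eta'$, $\eta^\top\hat\eta$ and $|\hat\eta|^2$ tends to $q$.

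The proof is in Section 6.1. By equivariance, the limits not involving $\eta'$ also hold for fixed $\eta$.

The predictor $m=\hat\eta^\top X$ and the index $L$ therefore approach the *scalar model*

$$
m\sim N(0,q),\qquad L\mid m\sim N(m,v),\qquad P(W=1\mid L,m)=\sigma(L). \tag{4}
$$

Thus $q/\gamma^2$ is the fraction of the variance of $L$ that can be learned. In (4), the rescaled predictor $\tilde L=\gamma^2m/q$ satisfies

$$
\tilde L\mid L\sim N(L,s^2),\qquad s^2=\gamma^2v/q=\kappa/J(v).
$$

We write $\langle a,b\rangle=\mathbb E[ab\mid W=1]$, with norm $\|\cdot\|$ and standard deviation $\operatorname{sd}(\cdot)$ also taken among the treated. The true weight and its best prediction are

$$
r=1+e^{-L},\qquad R=\mathbb E[r\mid m,W=1]=1/K_v\sigma(m).
$$

Since $P(W=1)=1/2$, we have $\mathbb E a=\frac12\langle r,a\rangle$ for functions $a$ of the covariates.

## 3 Arbitrary outcome model

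Here the propensity learner sees only $(X_i,W_i)_{i\le n}$. The regression $\mu$ and the initial estimate $g$ are arbitrary sequences of functions, with $0<g<1$. They may depend on $\eta$ but not on $\mathcal D$. We require only that the error $e=\mu-g$ be *centered*, meaning $\mathbb E[e(X)\mid W=1]\to0$. Fitting an intercept is the usual way to arrange this.

The *worst-case bias* of an estimator and learner is the least $B$ such that

$$
|\hat\psi-\psi|\le B\|e\|+o_P(1)
$$

for all such sequences. We call the pair *robust* if $B=0$. This is the half of double robustness that rests on the propensity model. For comparison, G-computation makes no correction and has worst-case bias $\frac12\operatorname{sd}(r)$.

Define

$$
\Lambda=(2e^{\gamma^2/2}-1)(e^{s^2}-1),\qquad 
s_*^2=-\log\big(1-\tfrac12e^{-\gamma^2/2}\big),\qquad 
\kappa_{\rm TMLE}=s_*^2\,J\Big(\frac{\gamma^2s_*^2}{\gamma^2+s_*^2}\Big).
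$$

By Lemma 1(a), the conditions $\Lambda<1$, $s^2<s_*^2$ and $\kappa<\kappa_{\rm TMLE}$ are equivalent.

**Theorem 1.** Assume (1), and consider propensity learners that ignore outcomes and satisfy Assumption 1.

(a) For every $\kappa$, AIPW is robust with $\hat\pi=\sigma(\tilde L+s^2/2)$.

(b) Some learner makes the linear TMLE robust if and only if $\kappa<\kappa_{\rm TMLE}$. In that case one may take

$$
\hat\pi=\sigma\Big(\tilde L+\tfrac12s^2+\tfrac12\log(1-\Lambda)\Big). \tag{5}
$$

(c) For every $\kappa$, the infimum over learners of the worst-case bias of the linear TMLE is

$$
B_*=\tfrac12\min_{a\in\mathcal A}\operatorname{sd}\big(\mathbb E[a\mid L]-r\big),\qquad 
\mathcal A=\{a(m)\ge0:\ \|a\|^2\le\langle a,r\rangle<\infty\},
$$

computed in (4). It is positive when $\kappa>\kappa_{\rm TMLE}$.

(d) For every $\kappa>0$, no learner makes the logistic TMLE robust.

See Section 6.3 for the proof. Part (a) applies the weight correction of Yadlowsky (2022) to $\hat\eta$, and is included for contrast.

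The mechanism can be read from (2). The TMLE weights the residuals by $Th$, where $T=\langle r,h\rangle/\|h\|^2$. This is an orthogonal projection of $r$, so its second moment is at most that of $r$. Weights that are noisy and unbiased for $r$ have a larger second moment than $r$. A centered error allows the weights to fall short by a constant, which makes room for some noise. That room runs out at $\Lambda=1$.

The threshold is small, and the bias beyond it can be substantial.

**Corollary 1.** In the setting of Theorem 1, $\kappa_{\rm TMLE}<(\log2)/4$ for every $\gamma>0$. If $\gamma^2=5$, then $\kappa_{\rm TMLE}<0.0075$. If also $\kappa\ge0.08$, then $B_*$ exceeds one quarter of the worst-case bias of G-computation.

The proof is in Section 6.4. The values $\gamma^2=5$ and $\kappa=0.08$ come from the simulations of Yadlowsky (2022). Those simulations use correctly specified outcome models, so they do not test robustness.

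## 4 Logistic outcome model

Now assume, in addition to (1), that

$$
Y(1)\mid X\sim\operatorname{Bernoulli}(f(L)),\qquad f(t)=\sigma(\alpha+\lambda t),\qquad\lambda>0. \tag{6}
$$

Both learners see $(X_i,W_i,W_iY_i)_{i\le n}$. We set $\vartheta=(\gamma,\alpha,\lambda)$ and compute $v$ and $q$ for this richer label.

We call a propensity learner or an outcome learner *calibrated* if, respectively,

$$
\mathbb E_*[(W-\hat\pi)\phi(\hat\pi)]=o_P(1)\qquad\text{or}\qquad
\mathbb E_*[W(Y-g)\phi(g)]=o_P(1)
$$

for every continuous $\phi$ on $[0,1]$. This holds whenever the expected calibration error on fresh data tends to zero.

### 4.1 G-computation and IPW

In the scalar model, define

$$
M=\mathbb E[f(L)\mid m,W=1],\qquad B_0=-\tfrac12\langle r-R,\ f-M\rangle.
$$

We have $B_0>0$, because $r$ decreases in $L$, $f$ increases in $L$, and $v>0$. This is the confounding that remains after adjusting for $m$.

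**Theorem 2.** Assume (1), (6) and Assumption 1, and let $\eta$ be uniform on its sphere. Every calibrated outcome learner satisfies $\hat\psi_{\rm G}-\psi\ge B_0-o_P(1)$. Every calibrated propensity learner satisfies $\hat\psi_{\rm IPW}-\psi\ge B_0-o_P(1)$. Both bounds are attained by calibrated learners that do not use $\vartheta$.

Section 6.5 has the proof. In particular, no improvement on Platt scaling can reconcile calibration with consistency for these two estimators.

### 4.2 AIPW and TMLE

The bias of AIPW is an inner product of two errors, so it can vanish even though neither error does. Take a uniformly random unit vector $\xi$ and $t\in[0,1]$, and set

$$
\begin{gathered}
U_\pm=\big(t\hat\eta\pm\sqrt{t(1-t)q}\;\xi\big)^\top X,\qquad w=\gamma^2-tq,\\
\hat\pi=K_w\sigma(U_+),\qquad g=\frac{K_w(\sigma f)(U_-)}{K_w\sigma(U_-)}.
\end{gathered} \tag{7}
$$

Both learners are calibrated. At $t=1$ they are the Bayes predictors, and the bias is $B_0$. For $t<1$ the added noise contributes bias of the opposite sign.

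Let $\kappa_{\rm cal}$ be the supremum of the $\kappa$ at which some pair of calibrated learners makes AIPW consistent. A learner can discard observations, so such a pair exists at every $\kappa<\kappa_{\rm cal}$. Let $\theta\in[0,\pi]$ be the angle whose cosine is the correlation of $R$ and $M$ among the treated.

**Theorem 3.** Assume (1), (6) and Assumption 1.

(a) Let $\eta$ be uniform on its sphere. For every pair of calibrated learners, $\hat\psi_{\rm lin}-\hat\psi_{\rm AIPW}=o_P(1)$ and

$$
\hat\psi_{\rm AIPW}-\psi\ \ge\ B_1-o_P(1),\qquad 
B_1=B_0-\tfrac12\operatorname{sd}(R)\operatorname{sd}(M)\cos^3(\theta/3).
$$

(b) For every $\vartheta$, $0<\kappa_{\rm cal}<\infty$.

(c) Fix $\alpha$ and $\lambda$, and let $I=\frac14+\frac12\lambda^2\sigma'(\alpha)$. As $\gamma\to0$,

$$
\kappa_{\rm cal}=(1+o(1))\,\frac{I\gamma^2}{8}.
$$

Equivalently, the learnable fraction $q/\gamma^2$ at $\kappa_{\rm cal}$ tends to $8/9$.

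The lower bounds on $\kappa_{\rm cal}$ in (b) and (c) are achieved by a version of (7) that does not use $\vartheta$.

The proof is in Section 6.6. The first claim of (a) agrees with the logistic experiment of Yadlowsky (2022), where AIPW and the linear TMLE have the same reported bias after Platt scaling.

## 5 Discussion

Targeting and calibration both replace a nuisance estimate by a projection. When the estimate is consistent, projecting it does no harm in the limit. When its noise persists, projection shrinks the signal along with the noise. Our thresholds mark where no change to the first stage can make up for this.

Theorem 1 also points to a remedy in the second stage. One can use $h$ as a regression weight and fluctuate only the intercept (see Robins et al., 2007). With squared error loss this is AIPW with normalized weights. It is robust at every $\kappa$ with the learner in Theorem 1(a), for which $\mathbb P_N[Wh]\to1$. Forms of targeting that are classically equivalent thus differ here in whether they can be consistent.

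Our lower bounds carry over to any model containing the ones studied, but our constructions use Gaussian covariates. We prove consistency and limiting bias, not rates. Theorem 1 does not cover propensity learners that use outcomes, as in collaborative TMLE. For fixed $\gamma$ we bound $\kappa_{\rm cal}$ on both sides, but do not determine its value.

## 6 Proofs

### 6.1 Proof of Lemma 1

**Part (a).** Treat $v\in(0,\gamma^2)$ as a free variable, and view $m$ as a Brownian motion at time $q=\gamma^2-v$. Then $F_y=K_vP_y(m)$ and its spatial derivative $F_y'$ are martingales in $q$.

Put $H_y=-(\log K_vP_y)''(m)$ and $\Psi=\mathbb E\sum_yF_y\log F_y$. Since $\sum_yF_y''=0$, we have $J=\mathbb E\sum_yF_yH_y$. Itô's formula, applied to $F_y\log F_y$ and $(F_y')^2/F_y$, gives

$$
\frac{d\Psi}{dq}=\frac J2,\qquad \frac{dJ}{dq}=\mathbb E\sum_yF_yH_y^2\ge0.
$$

In particular, $J(v)\le J(0)$.

Convolution preserves log-concavity, so $H_y\ge0$. Also, $H_y=1/v-\operatorname{var}(L\mid m,y)/v^2\le1/v$. Hence

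$$
\frac{d}{dv}\{vJ(v)\}=\mathbb E\sum_yF_yH_y(1-vH_y)\ge0.
$$

Equation (3) reads $\kappa=vJ(v)/(1-v/\gamma^2)$. Since $J$ is positive and continuous, the right side increases strictly from $0$ to $\infty$. It is jointly continuous in $(v,\vartheta)$, which proves (a).

**A Gaussian prior.** We use Theorem 2 of Barbier et al. (2019), in the following special case. Let $\eta\sim N(0,\gamma^2I_d/d)$, let the design be standard Gaussian with $d/n\to\kappa$, and let the labels have finitely many continuous probabilities $P_y$, not all constant. Suppose that

$$
\Phi(v)=\tfrac12\{\log(v/\gamma^2)+1-v/\gamma^2\}+\Psi/\kappa
$$

has a unique maximizer $v\in(0,\gamma^2]$. Then a posterior draw $\eta'$ satisfies $|\eta^\top\eta'|\to\gamma^2-v$ in probability. (Here $\Phi$ is their potential with its conjugate variable minimized out.)

Since $2v\Phi'(v)=1-v/\gamma^2-vJ(v)/\kappa$ is strictly decreasing, the maximizer is unique and solves (3).

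The posterior $\rho_\vartheta$ is $(d/\gamma^2)$-strongly log-concave, so its covariance is at most $\gamma^2I_d/d$ by the Brascamp–Lieb inequality. Let $\bar\eta_\vartheta$ be its mean. Then $\eta^\top\eta'-|\bar\eta_\vartheta|^2$ and $\eta^\top\bar\eta_\vartheta-|\bar\eta_\vartheta|^2$ have second moments $O(1/d)$. Therefore $\eta^\top\eta'$, $\eta^\top\bar\eta_\vartheta$ and $|\bar\eta_\vartheta|^2$ all tend to $q$.

**Passing to the sphere.** Let $Q$ and $P$ be the laws of $(\eta/|\eta|,\mathcal D)$ under the spherical and Gaussian priors. Convexity of relative entropy and boundedness of $(\log P_y)''$ give

$$
\mathrm{KL}(Q\|P)\le Cn\,\mathbb E_P(|\eta|-\gamma)^2=O(1).
$$

By the chain rule, adjoining a second posterior direction at most doubles this divergence. Bounded divergence implies that events of vanishing $P$-probability have vanishing $Q$-probability. The three limits therefore hold under the spherical prior, with the same statistic $\bar\eta_\vartheta$.

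**Estimating $\vartheta$.** The norm $|\mathbb E[WX]|=\mathbb E[Z\sigma(\gamma Z)]$ increases strictly in $\gamma$. Under (6), the pair $\mathbb E[WY]$, $\eta^\top\mathbb E[WYX]/\gamma$ is the gradient in $(\alpha,\lambda\gamma)$ of the strictly convex function $\mathbb E[\sigma(\gamma Z)\log(1+e^{\alpha+\lambda\gamma Z})]$, with $\gamma$ held fixed. Thus

$$
\vartheta\mapsto\big(|\mathbb E[WX]|^2,\ \mathbb E[WY],\ \mathbb E[WX]^\top\mathbb E[WYX]\big)
$$

is continuous and injective, and so is a homeomorphism onto an open set. In Section 3 only its first coordinate is needed. Each coordinate has a rotation invariant unbiased U-statistic with variance $O(1/n+d/n^2)$. Inverting the map gives a consistent $\hat\vartheta$.

Set $\hat\eta=\bar\eta_{\hat\vartheta}$. If $\mathbf X$ is the design matrix and $\vartheta'$ is near $\vartheta$, direct differentiation gives

$$
|\nabla\log(\rho_\vartheta/\rho_{\vartheta'})(x)|\le C|\vartheta-\vartheta'|\,(d+\|\mathbf X\|_{\rm op}^2)(1+|x|).
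$$

For a $c$-strongly log-concave $\rho'$, the transportation and logarithmic Sobolev inequalities give $W_2^2(\rho,\rho')\le c^{-2}\int|\nabla\log(\rho/\rho')|^2d\rho$ (Bakry, Gentil and Ledoux, 2014). Here $c\asymp d$, $\|\mathbf X\|_{\rm op}^2=O_P(d)$, and $\int|x|^2d\rho_\vartheta\le|\bar\eta_\vartheta|^2+\gamma^2=O_P(1)$. It follows that $|\hat\eta-\bar\eta_\vartheta|=o_P(1)$, which proves (b). ∎

### 6.2 Reduction to the scalar model

**Population versions.** By Chebyshev's inequality and Assumption 1, replacing $\mathbb P_N$ with $\mathbb E_*$ changes G-computation, IPW, AIPW and the linear TMLE by $o_P(1)$. For the last of these, note that $\mathbb E_*[Wh^2]\ge1/2$.

We need the logistic TMLE only when $g=1/2$ and $1/4\le\mu\le3/4$. Since $h\ge1$, the population root then satisfies $|\epsilon|\le\log3$. On $[-2,2]$, the slope of the population equation is bounded away from zero in terms of $\mathbb E_*h^4$. The sample equation is monotone, so evaluating it on either side of $\epsilon$ gives $\hat\epsilon-\epsilon=o_P(1)$. The estimator is $(\mathbb P_Nh)$-Lipschitz in $\epsilon$, so it too is within $o_P(1)$ of its population version. We work with population versions from now on.

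**Lemma 2.**

(a) Let $\eta$ be uniform on its sphere, let $F$ be bounded and continuous, and let $k(x)$ be any function determined by $\mathcal D$ with $|k|\le1$. Then $\mathbb E_*[k\{F(L)-K_vF(m)\}]=o_P(1)$.

(b) Let $\eta$ be fixed, and let $k(x)$ not depend on $\mathcal D$, with $|k|\le1$. Let $a$ be continuous with at most exponential growth, and put $Aa(l)=\mathbb E[a(m)\mid L=l]$ in (4). Then $\mathbb E_*[k\{a(m)-Aa(L)\}]=o_P(1)$.

*Proof.* Since $q<\gamma^2$, we may replace $\hat\eta$ by zero on the event $|\hat\eta|>\gamma$. For independent copies $\Delta,\Delta'$ of a random function, Cauchy–Schwarz in the product space gives

$$
\mathbb E\big(\mathbb E_*[k\Delta]\big)^2\le\mathbb E_*[k^2]\,\Big\{\mathbb E\big(\mathbb E_*[\Delta\Delta']\big)^2\Big\}^{1/2}. \tag{8}
$$

For (a), condition on $\mathcal D$ and form $\Delta=F(L)-K_vF(m)$ from $\eta$, and $\Delta'$ from $\eta'$. Then $\mathbb E_*[\Delta\Delta']$ is a bounded continuous function of the Gram matrix of $(\eta,\eta',\hat\eta)$. At the limit in Lemma 1, the two indices are independent $N(m,v)$ variables given $m$, so this function vanishes. Now apply (8).

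For (b), form $\Delta=a(m)-Aa(L)$ and $\Delta'$ from two independent training samples, with estimates $\hat\eta$ and $\hat\eta'$. Their components orthogonal to $\eta$ are independent and rotation invariant, so the inner product of those components tends to zero. At the limiting Gram matrix, the two predictors are independent given $L$, and each follows (4). Again $\mathbb E_*[\Delta\Delta']$ is bounded and tends to zero, and (8) applies. ∎

A *scalar learner* is a law for $(L,m,h,g)$ such that $m\sim N(0,q)$, $L\mid(m,h,g)\sim N(m,v)$, $h\ge1$, $\mathbb Eh^4<\infty$ and $g\in[0,1]$. Treatment is then drawn with probability $\sigma(L)$. Let $\nu_d$ denote the law of $(L,m,h(X),g(X))$ given $(\mathcal D,\eta)$.

**Lemma 3.** Let $\eta$ be uniform on its sphere, and let $h,g$ come from learners. Let $E_d$ be events with $\limsup P(E_d)>0$, and let $Z_{d,j}=o_P(1)$ for each $j\ge1$, all determined by $(\mathcal D,\eta)$. Along a subsequence, there are realizations in $E_d$ for which every $Z_{d,j}\to0$ and $\nu_d$ converges weakly to a scalar learner. Along them, expectations of continuous functions bounded by a multiple of $h^2$ also converge.

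*Proof.* Add $|\hat\eta|^2-q$ to the list $Z_{d,j}$. Also add $\mathbb E_*[\phi(m,h,g)\{F(L)-K_vF(m)\}]$, with $\phi$ and $F$ ranging over countable measure-determining families of bounded continuous functions. These are $o_P(1)$ by Lemmas 1 and 2(a).

For large $C$, the event $E_d\cap\{\mathbb E_*h^4\le C\}$ has probability bounded away from zero along a subsequence. If $j_d\to\infty$ slowly enough, it contains a realization with $\max_{j\le j_d}|Z_{d,j}|\le1/j_d$. The corresponding laws are tight, and $h^2$ is uniformly integrable under them. The added variables force any weak limit to be a scalar learner. ∎

The population estimators converge along these realizations to their values under the scalar learner. For the logistic TMLE, this holds because the estimating equations converge pointwise to a strictly monotone function, so their roots converge.

### 6.3 Proof of Theorem 1

The population errors of AIPW and the linear TMLE are, respectively,

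$$
\tfrac12\langle h-r,e\rangle\qquad\text{and}\qquad\tfrac12\langle Th-r,e\rangle,\qquad T=\langle r,h\rangle/\|h\|^2. \tag{9}
$$

**Step 1: weights that are correct up to a constant.** Put $a_c=c+\exp(-\tilde L-s^2/2)$, so that $Aa_c=c+e^{-L}$. The identity $\sigma(L)e^{-L}=1-\sigma(L)$ gives $\langle1,e^{-L}\rangle=1$ and $\|e^{-L}\|^2=2e^{\gamma^2/2}-1$. Hence

$$
\|a_c\|^2=c^2+2c+e^{s^2}(2e^{\gamma^2/2}-1),\qquad\langle a_c,r\rangle=2c+2e^{\gamma^2/2},
$$

and therefore

$$
\|a_c\|^2-\langle a_c,r\rangle=c^2+\Lambda-1. \tag{10}
$$

Given $L$, the variable $\tilde L$ follows a Gaussian location family, which is complete. It follows that

$$
a\in\mathcal A\ \text{ and }\ Aa=c+e^{-L}\quad\Longrightarrow\quad a=a_c\ \text{ and }\ c^2\le1-\Lambda. \tag{11}
$$

The set $\mathcal A$ consists of the nonnegative functions in the ball $\|a-R/2\|\le\|R\|/2$, so it is convex and weakly compact. The map $A$ is a contraction for $\|\cdot\|$. Thus the minimum defining $B_*$ is attained, and (11) shows that it is positive when $\Lambda>1$.

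For any scalar learner, $a=\mathbb E[Th\mid m]$ belongs to $\mathcal A$. Indeed, $h$ is independent of $(L,W)$ given $m$, so

$$
\|a\|^2\le\|Th\|^2=\langle Th,r\rangle=\langle a,r\rangle.
$$

The same independence gives $Aa=\mathbb E[Th\mid L]$. Finally, $a\ge T>0$.

**Step 2: lower bounds in (b) and (c).** Choose countably many continuous functions $e_j(L)$ with $|e_j|\le1/4$ and $\langle e_j,1\rangle=0$, whose scalar multiples are $\|\cdot\|$-dense among centered functions of $L$. Take $g=1/2$ and $\mu=1/2+e_j$. The propensity learner ignores outcomes, so $\nu_d$ is the same for every $j$.

Suppose the worst-case bias is $B$. By (9) and Lemma 3, some scalar learner satisfies $|\langle Th-r,e_j\rangle|\le2B\|e_j\|$ for all $j$. With $a=\mathbb E[Th\mid m]$, this says $\operatorname{sd}(Aa-r)\le2B$. Hence $B\ge B_*$.

If $B=0$, then (11) gives $a=a_c$ and $c^2\le1-\Lambda$. The essential infimum of $a_c$ is $c$, so $c\ge T>0$. Thus $\Lambda<1$.

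**Step 3: upper bounds in (a), (b) and (c).** Let $h\ge1$ be a continuous function of $m$ with at most exponential growth. It satisfies Assumption 1, and by Lemma 1 its factor $T$ converges to the value in (4). Lemma 2(b), with $k=\sigma(L)e(X)$, lets us replace $h(m)$ by $Ah(L)$ in the inner products with $e$ in (9).

Taking $h=a_1$ gives $Ah=r$, which proves (a).

For (b), take $c=\sqrt{1-\Lambda}$ and $h=a_c/c$, which is (5). By (10), $T=c$. So $A(Th)-r=c-1$ is constant, and its inner product with a centered error tends to zero.

For (c), let $a$ attain $B_*$ and let $\delta\in(0,1)$. Since $\|1\|^2=1<2=\langle1,r\rangle$, the function $(1-\delta)a+\delta$ satisfies the quadratic constraint strictly. Approximate it in norm by a bounded continuous $\tilde a\ge\delta$ that still does so. Then add a constant $c\ge0$ that makes the constraint an equality.

The learner $h=(\tilde a+c)/\delta$ has $h\ge1$ and $Th=\tilde a+c$. By Cauchy–Schwarz, its worst-case bias is at most $\frac12\operatorname{sd}(A\tilde a-r)$. This can be made arbitrarily close to $B_*$.

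**Step 4: part (d).** Suppose the logistic TMLE is robust, and let $\varphi(z)=\sigma(z)-1/2$. Apply Lemma 3 with $g=1/2$ and $\mu=1/2+te_j$, for all $j$ and all rational $t\in[-1,1]$. We obtain a scalar learner for which the root $\epsilon$ of the first equation below also satisfies the second:

$$
\langle h,\varphi(\epsilon h)\rangle=t\langle h,e_j\rangle,\qquad
\langle r,\varphi(\epsilon h)\rangle=t\langle r,e_j\rangle. \tag{12}
$$

By continuity this holds for all $t\in[-1,1]$. Differentiating both equations at $t=0$ gives $\langle r,e_j\rangle=T\langle h,e_j\rangle$ for all $j$. Hence $\mathbb E[Th\mid L]=c+e^{-L}$ for some constant $c$, and Step 1 gives $c^2\le1-\Lambda<1$.

Since $r$ is not constant, some $j$ has $\langle r,e_j\rangle\ne0$, and so $\langle h,e_j\rangle\ne0$. For this $j$, the root $\epsilon$ covers a neighborhood of zero as $t$ varies. On that neighborhood, (12) gives

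$$
\langle r-Th,\ \varphi(\epsilon h)\rangle=0.
$$

The function $\varphi(z)=\frac12\tanh(z/2)$ is bounded and analytic on the sector $|\arg z|<\pi/4$. As $h>0$, the left side is analytic in $\epsilon$ on that sector, and so vanishes for all $\epsilon>0$. Letting $\epsilon\to\infty$ gives $\langle r-Th,1\rangle=0$. This forces $c=1$, a contradiction. ∎

### 6.4 Proof of Corollary 1

We have $s_*^2<\log2$ and

$$
J(v)\le J(0)=\mathbb E\sigma'(L)\le\min\{1/4,\ (2\pi\gamma^2)^{-1/2}\}.
$$

This proves the first claim. For $\gamma^2=5$, we have $s_*^2<0.042$ and $J<0.1785$, which proves the second. By (3), it also gives $v>0.41$ when $\kappa\ge0.08$.

Among the treated, $r$ and $R$ have mean $2$. For $a\in\mathcal A$, the ball constraint gives

$$
\langle a,r-2\rangle=\langle a,R-2\rangle\le\tfrac12\|R-2\|^2+\tfrac12\|R\|\,\|R-2\|\le\|R\|^2-3.
$$

Testing $r-Aa$ against $r-2$ therefore yields

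$$
\frac{B_*}{\frac12\operatorname{sd}(r)}\ge\frac{\|r\|^2-\|R\|^2-1}{\|r\|^2-4},\qquad\|r\|^2=2+2e^{\gamma^2/2}.
$$

Conditionally on $m$, Cauchy–Schwarz gives $(\mathbb Ee^L)^2\le\mathbb E\sigma(L)\,\mathbb E[e^L+e^{2L}]$. Thus $R\le e^{-m-v/2}+e^v$, and

$$
\|R\|^2=2\mathbb ER\le2(e^{\gamma^2/2-v}+e^v).
$$

Increasing $v$ adds independent noise to $\tilde L$, so it can only decrease $\|R\|$. We may therefore evaluate the bound at $v=0.41$, obtaining $\|R\|^2<19.2$. Since $26.3<\|r\|^2<26.4$, the ratio exceeds $6.1/22.4>1/4$. ∎

### 6.5 Proof of Theorem 2

By Lemma 3, applied to the event that the population error is below $B_0-\delta$, it suffices to prove the bounds for scalar learners. The calibration conditions pass to the limit, using a countable dense family of $\phi$. They become, respectively,

$$
\mathbb E[R\mid h,W=1]=h,\qquad\mathbb E[M\mid g,W=1]=g. \tag{13}
$$

For the first identity, note that $\mathbb E[r\mid h,W=1]=1/P(W=1\mid h)$. We may replace $r$ and $f$ by $R$ and $M$ because $L$ is independent of $(h,g)$ given $m$ and $W=1$.

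The function $R$ decreases in $m$. The function $M$ increases in $m$, since the law of $L$ given $m$ and $W=1$ has a monotone likelihood ratio. So their covariance is nonpositive under every law for $m$. Conditioning on $g$ or on $h$, and using (13), gives respectively

$$
\langle R,g\rangle\ge\langle R,M\rangle,\qquad\langle h,M\rangle\ge\langle R,M\rangle.
$$

The left sides are twice the population values of G-computation and IPW. Since $\psi=\frac12\langle r,f\rangle$, the right side is $2(\psi+B_0)$. This proves both bounds.

Equality holds for $h=R$ and $g=M$, which is (7) with $t=1$. The population errors and calibration moments of these learners are continuous in the Gram matrix of $(\eta,\hat\eta)$ and in the value of $\vartheta$ used to build them. By Lemma 1, we may use $\hat\vartheta$ without changing any limit. ∎

### 6.6 Proof of Theorem 3

**Part (a).** By Lemma 3, it again suffices to consider scalar learners satisfying (13). For these, $\langle r,h\rangle=\|h\|^2$, so $T=1$ and the two estimators agree. Put $x=R-h$ and $y=M-g$. The error is

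$$
-\tfrac12\langle r-h,f-g\rangle=B_0-\tfrac12\langle x,y\rangle,
$$

because $r-R$ and $f-M$ are orthogonal to all functions of $(m,h,g)$.

Let $R_c$ and $M_c$ be $R$ and $M$ centered among the treated. By (13),

$$
\langle x,R_c\rangle=\|x\|^2,\qquad\langle y,M_c\rangle=\|y\|^2.
$$

We may assume $\langle x,y\rangle>0$. Let $\theta_1,\theta_2,\theta_3$ be the angles between consecutive members of $R_c,x,y,M_c$. All three lie in $[0,\pi/2)$, and their sum is at least $\theta$. The last display gives $\|x\|=\|R_c\|\cos\theta_1$ and $\|y\|=\|M_c\|\cos\theta_3$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

$$
\langle x,y\rangle=\|R_c\|\|M_c\|\cos\theta_1\cos\theta_2\cos\theta_3\le\|R_c\|\|M_c\|\cos^3(\theta/3).
$$

**The construction.** In (7), the inner products of $\xi$ with $\eta$ and $\hat\eta$ tend to zero. By Lemma 1, $(L,U_+,U_-)$ approaches a centered Gaussian vector with

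$$
\operatorname{var}(U_\pm)=\operatorname{cov}(L,U_\pm)=tq,\qquad\operatorname{cov}(U_+,U_-)=t(2t-1)q.
$$

In this limit $L\mid U_\pm\sim N(U_\pm,w)$ for each sign, so both learners are calibrated.

Write $R_w=1/K_w\sigma$ and $M_w=K_w(\sigma f)/K_w\sigma$. These functions and their derivatives in $(u,w)$ grow at most exponentially in the argument $u$, uniformly for bounded $w\ge0$. This gives Assumption 1 and justifies the Taylor expansions below. The limiting error of AIPW is

$$
b(t)=-\tfrac12\big\langle r-R_w(U_+),\ f-M_w(U_-)\big\rangle.
$$

It is jointly continuous in $(t,v,\vartheta)$, including at $v=0$, and $b(1)=B_0>0$. So $b$ has a zero whenever it takes a negative value.

To avoid using $\vartheta$, substitute $\hat\vartheta$ throughout, and let $\hat t$ be the smallest minimizer of the resulting $|b|$. If $b$ has a zero, uniform continuity gives $b(\hat t)=o_P(1)$. The population error and calibration moments are jointly continuous in $t$, the substituted parameters and the Gram matrix of $(\eta,\hat\eta,\xi)$. Hence these learners are calibrated and make AIPW consistent.

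**Part (b).** First set $v=0$ and $t=1-\delta$. Then $w=\delta\gamma^2$ and $U_\pm=L\pm\gamma\sqrt\delta Z+O(\delta)$ in every $L^p$, with $Z$ independent of $L$. Expanding,

$$
b(1-\delta)=\tfrac12\delta\gamma^2\langle r'(L),f'(L)\rangle+O(\delta^{3/2}).
$$

This is negative for small $\delta$, because $r'<0<f'$. Fix such a $\delta$. The sign persists for small $v$, and hence for small $\kappa$. So $\kappa_{\rm cal}>0$.

As $\kappa\to\infty$, we have $q\to0$, so $\operatorname{sd}(R)$ and $\operatorname{sd}(M)$ tend to zero. Meanwhile $B_0\to-\frac12\operatorname{cov}(r,f\mid W=1)>0$. Thus $B_1>0$ for large $\kappa$, and $\kappa_{\rm cal}<\infty$.

**Part (c).** Fix $k>0$, put $\kappa=k\gamma^2$, and let $\gamma\to0$. Then $J(v)$ tends to the Fisher information of the label at $L=0$, which is $I$. By (3),

$$
q/v=\gamma^2J(v)/\kappa\to I/k.
$$

In particular, $q$ and $v$ are both of order $\gamma^2$.

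Let $U$ be a centered Gaussian variable with variance at most $\gamma^2$, and let $0\le w\le\gamma^2$. In every $L^p$,

$$
R_w(U)=2-U+O(\gamma^2),\qquad M_w(U)=f(0)+f'(0)U+O(\gamma^2).
$$

The cases $w=0$ and $w=v$ cover $(r,f)$ and $(R,M)$. Also, the density $2\sigma(L)$ of the treated law is $1+O(\gamma)$. Therefore

$$
B_0\sim\tfrac12f'(0)v,\qquad\operatorname{sd}(R)\operatorname{sd}(M)\sim f'(0)q,\qquad\theta\to\pi,
$$

and

$$
b(t)=\tfrac12f'(0)\operatorname{cov}(L-U_+,L-U_-)+O(\gamma^3)=\tfrac12f'(0)(\gamma^2-3tq+2t^2q)+O(\gamma^3).
$$

Since $\cos^3(\pi/3)=1/8$, the lower bound and the construction with $t=3/4$ agree to leading order:

$$
B_1=\tfrac12f'(0)(v-q/8)+o(\gamma^2),\qquad b(3/4)=\tfrac12f'(0)(v-q/8)+o(\gamma^2).
$$

If $k>I/8$, then $B_1>0$ for small $\gamma$, and so $\kappa_{\rm cal}\le k\gamma^2$. If $k<I/8$, then $b(3/4)<0$ for small $\gamma$, and so $\kappa_{\rm cal}\ge k\gamma^2$. Hence $\kappa_{\rm cal}/\gamma^2\to I/8$. At $\kappa_{\rm cal}$, equation (3) then gives $q/v\to8$, that is, $q/\gamma^2\to8/9$. ∎
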